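\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\mint}{\mathit{mint}}
\newcommand{\maxt}{\mathit{maxt}}
\newcommand{\vol}{\mathit{vol}}

\begin{document}
\title{Batching Bounds for the Oven Scheduling Problem on a Fixed Number of Ovens with Eligibility Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Batching Bounds with Eligibility Constraints}
\institute{}
\maketitle

\begin{abstract}
In the Oven Scheduling Problem (OSP), jobs with compatible processing times are batched on ovens that differ in their capacities and in the jobs they accept. Da Ros, Lackner, and Musliu obtain lower bounds for the OSP from the following theorem: for unit-size jobs on one oven, a greedy algorithm minimizes both the number of batches and their cumulative processing time. We extend this result, up to a factor $1+\eps$, to any fixed number of ovens with arbitrary capacities and eligibility constraints. In polynomial time, we compute a list of batchings such that every feasible batching is matched by one of them within $1+\eps$ in both objectives. The listed batchings are feasible if jobs have unit size or capacities are bounded by a constant. For general sizes, they exceed the capacities by a factor of at most $1+\eps$ and still yield valid lower bounds. We also show that an exact extension is impossible unless $\mathrm{P}=\mathrm{NP}$: each objective is strongly NP-hard for unit-size jobs on two ovens of capacity~7.
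\end{abstract}

\section{Introduction}

Heat treatment of electronic components consumes much energy, and manufacturers save some of it by loading several jobs into an oven at once. The Oven Scheduling Problem (OSP) of Lackner et al.~\cite{lackner} models this task. Jobs may share a batch only if they admit a common processing time and fit together into an oven that is eligible for all of them. Large instances are usually solved heuristically~\cite{sa}, so lower bounds are needed to judge the solutions.

Da Ros, Lackner, and Musliu~\cite{daros} developed such bounds for the number of batches and the cumulative processing time. Their theorem, which builds on Finke et al.~\cite{finke}, states that a greedy algorithm called GAC+ minimizes both quantities for unit-size jobs on a single oven. To apply it, they drop eligibility, give every oven the largest capacity, and cut jobs into unit pieces. A second bound accounts for eligibility but drops the compatibility of processing times. Already on three ovens, both bounds can be too small by an arbitrarily large factor (Appendix~\ref{app:examples}).

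Several other extensions of the single-oven problem have been studied. Even et al.~\cite{even} gave an exact dynamic program for capacitated interval stabbing, which corresponds to unit-size jobs and batches whose cost and capacity depend on the processing time. Nonner~\cite{nonner} lets a batch cost the largest weight of its jobs, and gives an NP-hardness proof and an approximation scheme for constant capacity. With arbitrary sizes, the number of batches on one oven cannot be approximated within a factor below $3/2$ unless $\mathrm{P}=\mathrm{NP}$~\cite{chen}. Myung~\cite{myung} achieved the factor $2$, which Chiang et al.~\cite{chiang} recently reported as the best known. None of these results covers eligibility constraints.

In this paper, we treat processing times, eligibility, capacities, and sizes together. Our contributions are the following:
\begin{itemize}
\item For every fixed number of ovens, we approximate both objectives simultaneously within $1+\eps$ in polynomial time (Theorem~\ref{thm:scheme}). Capacities are respected if jobs have unit size or capacities are bounded by a constant. Otherwise, they are exceeded by a factor of at most $1+\eps$.
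\item For every fixed number of ovens, we derive lower bounds for the OSP with a guarantee relative to its batching relaxation, in which start times and setups are ignored (Corollary~\ref{cor:bounds}). The bounds are within $1+\eps$ of the optimum of this relaxation in the two cases above, and within $2+2\eps$ in general.
\item We prove that each objective is strongly NP-hard for unit-size jobs on two ovens of capacity $7$ (Theorem~\ref{thm:hard}). Unless $\mathrm{P}=\mathrm{NP}$, the loss of $\eps$ is therefore unavoidable as soon as there is a second oven.
\end{itemize}
The results are theoretical. The degree of the running time is large, and we report no experiments.

Section~\ref{sec:problem} defines the problem. Section~\ref{sec:bounds} presents the bounds, the algorithm, and their limits, and Section~\ref{sec:conclusion} concludes. Examples and proofs are in the appendix.

\section{The Oven Scheduling Problem and its batching relaxation}
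\label{sec:problem}

We describe only the part of the OSP that we need; see~\cite{lackner} for the full model. Jobs with different attributes never share a batch. As in~\cite{daros}, we therefore consider one attribute at a time and add up the resulting bounds.

There are $k$ machines (ovens), and machine $m$ has capacity $c_m$. Each of the $n\ge1$ jobs $j$ has a size $s_j$, a \emph{window} $W_j=[\mint_j,\maxt_j]$ of admissible processing times, and a nonempty set $\cE_j$ of eligible machines. All numbers are positive integers. Machines with $c_m<s_j$ are deleted from $\cE_j$ in advance.

A \emph{batch} consists of a machine $m$, a processing time $t$ (its \emph{time}), and a nonempty set of jobs. A \emph{batching} $\cB$ is a collection of batches that contains every job exactly once. It is \emph{feasible} if every batch obeys three rules:
\begin{itemize}
\item \textbf{Processing time}: $t\in W_j$ for each of its jobs $j$.
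\item \textbf{Machine eligibility}: $m\in\cE_j$ for each of its jobs $j$.
\item \textbf{Machine capacity}: the total size of its jobs is at most $c_m$.
\end{itemize}
It is \emph{$\eps$-relaxed} if these rules hold with $(1+\eps)c_m$ in place of $c_m$. We write $b(\cB)$ for the number of batches and $p(\cB)$ for the sum of their times. Every OSP schedule induces a feasible batching, so bounds on $b$ and $p$ carry over to the OSP.

In this notation, the theorem of~\cite{daros} says that for $k=1$ and unit sizes, GAC+ returns a feasible $\cB$ with $b(\cB)\le b(\cO)$ and $p(\cB)\le p(\cO)$ for every feasible $\cO$. For $k=2$, such a batching need not exist (Appendix~\ref{app:examples}). We therefore compute an approximate Pareto set in the sense of~\cite{py}.

\section{Lower bounds on the number of batches and the cumulative processing time}
\label{sec:bounds}

\begin{theorem}\label{thm:scheme}
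Fix $k\ge1$ and $0<\eps\le1/2$. In polynomial time, one can compute a list of $\eps$-relaxed batchings such that, for every feasible batching $\cO$, some listed $\cB$ satisfies
\[
b(\cB)\le(1+\eps)\,b(\cO)\qquad\text{and}\qquad p(\cB)\le(1+\eps)\,p(\cO).
\]
If all jobs have size $1$, or if all capacities are smaller than $1/\eps$, then all listed batchings are feasible. The degree of the polynomial is $(k/\eps)^{O(1/\eps)}$.
\end{theorem}

Capacities bounded by a constant are covered by choosing $\eps$ small enough.

\begin{corollary}\label{cor:bounds}
In the setting of Theorem~\ref{thm:scheme}, let $\varphi$ be a nonnegative linear combination of $b$ and $p$, and let $\varphi^*$ be its minimum over all feasible batchings. Let $LB$ be the minimum of $\varphi(\cB)/(1+\eps)$ over the list. Then
\[
\varphi^*/(2+2\eps)\le LB\le\varphi^*.
\]
If all sizes are $1$ or all capacities are smaller than $1/\eps$, then $LB\ge\varphi^*/(1+\eps)$.
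\end{corollary}

\subsection{Calculation of the bounds}
\label{sec:algorithm}

We first split the jobs greedily into groups. The groups give a scale on which a window is short or long. Jobs with short windows are handled within blocks of constantly many groups. Jobs with long windows need only enough spare capacity in total, and a linear program distributes this capacity among the blocks.

Put $\delta=1/\lceil46/\eps\rceil$, $U=k/\delta+k$, and $d=k/\delta^2$. With a positive integer $R$ we associate the integers
\begin{equation}\label{eq:constants}
L=kR/\delta,\quad \Lambda=LU,\quad K=2(d+2)\Lambda,\quad H=dK/\delta,\quad R^+=H+2L.
\end{equation}
Let $R_0=k/\delta$ and $R_{i+1}=R_i^+$. The ratio $R^+/R$ is a polynomial in $k$ and $1/\delta$, so $R_{1/\delta}=(k/\eps)^{O(1/\eps)}$.

\subsubsection{Groups.}
Let $\mu(j)$ be a machine of largest capacity in $\cE_j$. The \emph{volume} of $j$ is $\vol_j=s_j/c_{\mu(j)}\le1$. Scan the jobs in non-increasing order of $\mint_j$, as GAC+ does, and cut this sequence into \emph{groups} $G_1,\dots,G_N$ as follows. The first job of $G_g$ is its \emph{leader}, and $q_g$ is the minimal processing time of the leader. The next job $j$ joins $G_g$ if $\maxt_j\ge q_g$ and the total volume of $G_g$ stays at most $1$. Otherwise, it becomes the leader of $G_{g+1}$. With $q_{N+1}=0$, we have
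\begin{equation}\label{eq:group}
q_{g+1}\le\mint_j\le q_g\le\maxt_j\qquad\text{for all } j\in G_g.
\end{equation}
Dividing a subset of $G_g$ according to $\mu(j)$ gives at most $k$ feasible batches of time $q_g$.

Let $g(j)$ be the index of the group of $j$. Let $h(j)$ be the largest index $h$ with $q_h>\maxt_j$, or $h(j)=1$ if there is none. The \emph{span} of $j$ is $g(j)-h(j)\ge0$.

Finally, let $Q=\sum_{g=1}^N q_g$. The \emph{weight} of a batch of time $t$ is $\omega(t)=1/N+t/Q$. Note that $\sum_{g=1}^N\omega(q_g)=2$.

\subsubsection{Shells.}
We classify sizes as in the dual approximation method of Hochbaum and Shmoys~\cite{hs}. On a machine $m\in\cE_j$, job $j$ has \emph{class} $0$ if $s_j\le\delta c_m$. It has class $i\in\{1/\delta,\dots,1/\delta^2-1\}$ if $i\delta^2c_m<s_j\le(i+1)\delta^2c_m$. A \emph{pattern} $\pi$ for $m$ consists of integers $\pi_i\ge0$ for the positive classes such that
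\[
\pi_0:=c_m\Bigl(1-\delta^2\sum_{i>0}i\,\pi_i\Bigr)\ge0.
\]
It provides places for $\pi_i$ jobs of class $i>0$, and room $\pi_0$ for jobs of class $0$. If all jobs have size $1$, we instead use class $0$ for all jobs and the single pattern $\pi_0=c_m$.

A \emph{shell} is a triple $f=(m,t,\pi)$, where $t$ is the minimal processing time of some job and $\pi$ is a pattern for $m$. It \emph{admits} $j$ if $m\in\cE_j$ and $t\in W_j$. We define $b$, $p$, and weights for shells as for batches.

A \emph{resource} is a pair $\rho=(m,i)$ of a machine and a class, so there are at most $d$ resources. Job $j$ \emph{uses} $\rho$ if $m\in\cE_j$ and $j$ has class $i$ on $m$. Let $\gamma_\rho>0$ be the largest value of $\pi_i$ in a pattern for $m$. The \emph{demand} $a_{j\rho}$ of a job that uses $\rho$ is $s_j/\gamma_\rho$ if $i=0$, and $1/\gamma_\rho$ otherwise. A shell $f=(m,t,\pi)$ \emph{supplies} $e_{f\rho}=\pi_i/\gamma_\rho\le1$ units of $\rho=(m,i)$. For every resource, some pattern supplies exactly one unit.

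A multiset $F$ of shells \emph{carries} a job set $X$ if the following system has a nonnegative solution. There is a variable $x_{jf}$ whenever $f\in F$ admits $j\in X$, and a variable $u_{f\rho}$ for each resource $\rho$ of the machine of $f$.
\begin{equation}\label{eq:carry}
\sum_f x_{jf}=1\quad(j\in X),\qquad
\sum_{j\text{ uses }\rho}a_{j\rho}x_{jf}+u_{f\rho}\le e_{f\rho}\quad(\text{all }f,\rho).
\end{equation}
The \emph{reserve} of the solution is the vector with entries $\sum_f u_{f\rho}$. Lemma~\ref{lem:fill} in the appendix turns shells that carry $X$ into batches.

\subsubsection{The algorithm.}
If $N<R_{1/\delta}$, enumerate all multisets of at most $UN$ shells. Apply Lemma~\ref{lem:fill} to those that carry all jobs, and list the results. Otherwise, proceed as follows.

\smallskip\noindent\textit{Step 1: Medium jobs.}
Consider $R=R_i$ with $0\le i<1/\delta$. A job is \emph{short} if its span is less than $R$, \emph{long} if its span is at least $R^+$, and \emph{medium} otherwise. Send each medium job $j$ to the machine $\mu(j)$ and the index $R\lfloor g(j)/R\rfloor$. For each machine and index $h$, pack the jobs sent there by Next Fit into batches of time $q_h$. Fix the $i$ for which these batches have the least total weight, and fix the constants~\eqref{eq:constants} accordingly. Removing a cheap intermediate class is a standard device; see, e.g.,~\cite{sw}.

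\smallskip\noindent\textit{Step 2: Blocks.}
For an offset $o\in\{0,\dots,L-1\}$, cut the sequence of groups before every index $x\ge2$ with $x\equiv o\pmod L$. This gives \emph{blocks} of at most $L$ groups. A short job $j$ is \emph{local} to a block if that block contains the groups $h(j),\dots,g(j)$. For each $g$, put the short jobs of $G_g$ that are not local into at most $k$ batches of time $q_g$. Fix the offset for which these batches have the least total weight. This is the shifting technique of~\cite{hm}.

\smallskip\noindent\textit{Step 3: A linear program.}
A \emph{configuration} of block $\sigma$ is a multiset of at most $\Lambda$ shells whose times are minimal processing times of jobs in the groups of $\sigma$. Let $\cC_\sigma$ be the set of these configurations, with configurations of different blocks regarded as distinct. For a long job $j$, let $\hat I_j$ be the interval of blocks that meet the groups $h(j),\dots,g(j)$.

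For each $\beta\in\{1,\dots,n\}$, solve the following program LP($\beta$) in nonnegative variables. Each $C\in\cC_\sigma$ has a variable $y_C$ and its own copy $(x^C,u^C)$ of the system~\eqref{eq:carry} for $F=C$ and the local jobs of $\sigma$. In this copy, all right-hand sides are multiplied by $y_C$, as in Balas' disjunctive formulation~\cite{balas}. Each long job $j$ has a variable $z_{j\sigma\rho}$ for every $\sigma\in\hat I_j$ and every resource $\rho$ that it uses. We minimize $\sum_C p(C)\,y_C$ subject to these copies and to
\begin{align}
&\sum_{C\in\cC_\sigma}y_C=1\quad(\text{all }\sigma),\qquad
\sum_C b(C)\,y_C\le\beta,\qquad
\sum_{\sigma,\rho}z_{j\sigma\rho}=1\quad(j\text{ long}),\notag\\
&\sum_j a_{j\rho}z_{j\sigma\rho}\le\bar u_{\sigma\rho}:=\sum_{C\in\cC_\sigma}\sum_{f}u^C_{f\rho}\quad(\text{all }\sigma,\rho).\label{eq:long}
\end{align}

\noindent\textit{Step 4: Rounding.}
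Do the following for each $\beta$ for which LP($\beta$) is feasible. If $y_C>0$, dividing the copy of $C$ by $y_C$ shows that $C$ carries the local jobs of its block. Let $u(C)$ be the resulting reserve; its entries lie in $[0,\Lambda]$. Select one configuration $C_\sigma$ per block by Lemma~\ref{lem:select}, applied to the distributions $y$, the vectors $(u(C),b(C))$, and the costs $p(C)$.

Call $G_h$ a \emph{hub} if $H$ divides $h$. For every hub $G_h$ and every resource $\rho$, add $K$ shells of time $q_h$ that each supply one unit of $\rho$. The selected and added shells carry all local and long jobs (Lemma~\ref{lem:long}). Turn them into batches by Lemma~\ref{lem:fill}, add the batches of Steps~1 and~2, and list the result.

\subsection{Limits on further improvement}

Machine eligibility alone makes the problem solved by GAC+ hard.

\begin{theorem}\label{thm:hard}
For two machines of capacity $7$ and unit-size jobs with eligibility constraints, minimizing $b$ and minimizing $p$ over the feasible batchings are both strongly NP-hard.
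\end{theorem}

Unless $\mathrm{P}=\mathrm{NP}$, we can thus neither take $\eps=0$ in Theorem~\ref{thm:scheme} nor make the running time polynomial in $1/\eps$. Its other two restrictions are explained by known results. For general sizes and exact capacities, the threshold $3/2$ of~\cite{chen} applies. If $k$ is part of the input, then unit-size jobs with window $[1,1]$ on machines of capacity $n$ encode Set Cover, which has no constant-factor approximation unless $\mathrm{P}=\mathrm{NP}$~\cite{ds}.

\section{Conclusion}
\label{sec:conclusion}

For unit-size jobs, the batching relaxation of the OSP has three regimes. It is solved exactly by GAC+ on one oven. It is strongly NP-hard but has an approximation scheme on any fixed number $k\ge2$ of ovens. It contains Set Cover when the number of ovens is unbounded. The scheme extends to arbitrary sizes if capacities are bounded or may be exceeded slightly. We leave open whether the degree of the running time can be made independent of $\eps$, and whether a simplified version of the linear program is useful on industrial instances.

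\appendix
\section{Appendix}

\subsection{Two example instances}
\label{app:examples}

\subsubsection{The earlier bounds can be far from the optimum.}
Let $n$ be even. Take three machines of capacities $n$, $2$, $2$, and $n$ unit-size jobs with window $[1,1]$ and $\cE_j=\{2,3\}$. No job needs a batch of its own, and no job is tied to a single machine. All bounds of~\cite{daros} on $b$ and $p$ therefore use the capacity $n$ and equal $1$. The optimum of both objectives is $n/2$.

\subsubsection{The two objectives can conflict.}
Take two machines of capacity $2$, an integer $T>2$, and four unit-size jobs. Two jobs have window $[T,T]$ and may use both machines. The other two have window $[1,T]$, and they are tied to machines $1$ and $2$, respectively. Every feasible batching with two batches has $p=2T$, whereas three batches achieve $p=T+2$.

\subsection{Proof of the correctness of the bounds in Section~\ref{sec:bounds}}

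The first lemma shows that the groups are a valid scale for both objectives.

\begin{lemma}\label{lem:scale}
Every feasible batching $\cO$ satisfies $N\le3b(\cO)$ and $Q\le3p(\cO)$.
\end{lemma}

\begin{proof}
Fix $g$, and let $n_g$ be the number of batches of $\cO$ with time at least $q_g$. These batches contain all jobs up to and including the leader of $G_g$. Suppose that $D$ of the groups $G_h$ with $h<g$ were closed because the next job $j$ had $\maxt_j<q_h$. The other $V=g-1-D$ were closed because of their volume.

The leader of $G_1$ and the $D$ leaders that follow a closure of the first kind have pairwise disjoint windows. Hence $n_g\ge D+1$. At a closure of the second kind, the group and the next leader have total volume above $1$. Summing over these closures counts each job at most twice, and a feasible batch has volume at most $1$. Hence $n_g\ge V/2$.

It follows that $g=D+1+V\le3n_g$. So $\cO$ has at least $\lceil g/3\rceil$ batches, and its $\lceil g/3\rceil$-th largest time is at least $q_g$. Taking $g=N$ gives the first claim, and summing over $g$ gives the second.\qed
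\end{proof}

A batch is \emph{normalized} if its time is the minimal processing time of its first job in the scanning order. The group of that job \emph{owns} the batch. Normalizing a feasible batch keeps it feasible and does not increase its time.

\begin{lemma}\label{lem:own}
For every feasible batching $\cO$, there is a feasible batching $\cO'$ of normalized batches such that $b(\cO')\le(1+\delta)b(\cO)$, $p(\cO')\le(1+\delta)p(\cO)$, and every group owns at most $U$ batches. The batch of $\cO'$ that contains job $j$ is owned by a group $G_h$ with $h(j)\le h\le g(j)$.
\end{lemma}

\begin{proof}
Normalize $\cO$ and process $g=1,\dots,N$ in turn. If $G_g$ owns at most $k/\delta$ batches, do nothing. Otherwise, keep $k/\delta$ of them with the largest times, and let $\tau$ be the smallest kept time. Remove all jobs of $G_g$ from the other batches owned by $G_g$. These jobs have $\mint_j\le\tau$. Dividing them according to $\mu(j)$ gives at most $k$ new normalized batches, which are feasible by~\eqref{eq:group} and have time at most $\tau$. Delete each depleted batch if it is empty, and normalize it otherwise. In the latter case, it passes to a later group.

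Now $G_g$ owns at most $U$ batches, and they never change again. The new batches amount to at most a $\delta$-fraction of the kept ones, both in number and in total time. New batches never pass to another group. Thus the batches kept in the various rounds descend from distinct batches of $\cO$, and their times have not increased. This proves the two inequalities.

Let $G_h$ own the batch of $j$. Then $h\le g(j)$ by the definition of ownership. If $h<h(j)$, then $h(j)>1$, and by~\eqref{eq:group} the time of the batch is at least $q_{h+1}\ge q_{h(j)}>\maxt_j$. This contradicts feasibility.\qed
\end{proof}

Next we pass between batches and shells. Part~(b) is the rounding of Shmoys and Tardos~\cite{st}, which we recall for completeness.

\begin{lemma}\label{lem:fill}
(a) The jobs of a normalized feasible batch are carried by a single shell with the same machine and time.

(b) If $F$ carries $X$, then one can compute in polynomial time an $\eps$-relaxed batching $\cB$ of $X$ with $b(\cB)\le b(F)$ and $p(\cB)\le p(F)$. If all jobs of the instance have size $1$, then $\cB$ is feasible.
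\end{lemma}

\begin{proof}
(a) For $i>0$, let $\pi_i$ be the number of jobs of class $i$ in the batch. These jobs have total size at least $\delta^2c_m\sum_{i>0} i\pi_i$. So the jobs of class $0$ have total size at most $\pi_0$, and $\pi_0\ge0$.

(b) Take a solution of~\eqref{eq:carry}. For each shell $f$ and each class, sort the jobs of this class with $x_{jf}>0$ by non-increasing size. Pour their fractions, in this order, into $\lceil\sum_j x_{jf}\rceil$ buckets of capacity $1$, filling each bucket before starting the next. This gives a fractional matching between jobs and buckets that covers all jobs. Its support contains an integral matching that covers all jobs, and we assign jobs to shells accordingly. Each shell that receives a job becomes a batch.

Shell $f$ receives at most $\lceil\sum_j x_{jf}\rceil$ jobs of the class. In the unit-size case, this is at most $c_m$, and we are done. Otherwise, $f$ receives at most $\pi_i$ jobs of each class $i>0$. In class $0$, the job of the first bucket has size at most $\delta c_m$. The job of any later bucket is no larger than the average size in the preceding bucket, which is full. So the jobs of class $0$ have total size at most $\delta c_m+\pi_0$. Since $\sum_{i>0}\pi_i\le1/\delta$, the load of the batch is at most
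\[
\delta c_m+\pi_0+\sum_{i>0}\pi_i(i+1)\delta^2c_m\le(1+2\delta)c_m\le(1+\eps)c_m.
\]
This proves (b).\qed
\end{proof}

The following lemma is the vector balancing argument of B\'ar\'any and Grinberg~\cite{bg}, with a cost added.

\begin{lemma}\label{lem:select}
For $\sigma=1,\dots,M$, let a probability distribution on a finite set of options be given. Each option has a cost and a vector in $[0,\Lambda]^D$, and all data are rational. In polynomial time, one can select one option from the support of each distribution such that:
\begin{itemize}
\item the total cost is at most the expected total cost;
\item for every $\sigma$, the sum of the first $\sigma$ selected vectors differs from its expectation by at most $D\Lambda$ in each coordinate.
\end{itemize}
\end{lemma}

\begin{proof}
We modify the distributions in rounds. In round $\sigma$, consider the linear program whose variables are the probabilities in the current supports of the first $\sigma$ distributions. It requires that each distribution sums to $1$ and that the expected sum of the first $\sigma$ vectors has its original value. It minimizes the expected cost. By induction, the current distributions are feasible. Replace them by a basic optimal solution. This solution has at most $\sigma+D$ positive entries, so all but at most $D$ of the first $\sigma$ distributions are now concentrated on one option.

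After round $M$, select a cheapest option from each support. The expected cost never increases during the procedure. After round $\sigma$, at most $D$ of the first $\sigma$ distributions can still change, and each of them moves a coordinate of the sum by at most $\Lambda$ in total.\qed
\end{proof}

The next lemma is the central step. The rounding error on an interval of blocks is bounded independently of the length of the interval, so one hub can absorb it.

\begin{lemma}\label{lem:long}
In Step~4, the shells of the configurations $C_\sigma$ and the shells added at the hubs together carry all local and long jobs.
\end{lemma}

\begin{proof}
Each $C_\sigma$ carries its local jobs with reserve $u(C_\sigma)$. It remains to assign the long jobs fractionally to these reserves and to the added shells. We regard an added shell as belonging to the block of its hub.

For a long job $j$, let $I_j$ be $\hat I_j$ without its first and last block. The span of $j$ is at least $H+2L$. Hence the blocks of $I_j$ contain at least $H$ consecutive groups, and one of these is a hub. Every group $G_h$ in these blocks has $h(j)<h<g(j)$, so
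\[
\mint_j\le q_{g(j)}\le q_{h+1}\le q_h\le\maxt_j.
\]
By~\eqref{eq:group}, the time of every shell in a block of $I_j$ thus lies in $W_j$.

Fix a resource $\rho$. For each long job $j$ that uses $\rho$, put $\alpha_j=a_{j\rho}\sum_\sigma z_{j\sigma\rho}$. Let $\kappa_\sigma$ be $u(C_\sigma)_\rho$ plus $K$ times the number of hubs in block $\sigma$. We claim that each amount $\alpha_j$ can be distributed over the blocks of $I_j$ so that no block $\sigma$ receives more than $\kappa_\sigma$. A union of sets $I_j$ splits into disjoint maximal intervals. By Hall's condition for transportation problems, it therefore suffices to prove
\begin{equation}\label{eq:hall}
\sum_{j:\,I_j\subseteq I}\alpha_j\le\sum_{\sigma\in I}\kappa_\sigma
\end{equation}
for every interval $I$ of blocks that contains some $I_j$. Such an interval contains a hub. If $I_j\subseteq I$, then $\hat I_j$ lies in $I$ extended by one block on each side. Using~\eqref{eq:long} and $\bar u_{\sigma\rho}\le\Lambda$, and then Lemma~\ref{lem:select} with $D\le d+1$ for two prefixes, we get
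\[
\sum_{j:\,I_j\subseteq I}\alpha_j
\le\sum_{\sigma\in I}\bar u_{\sigma\rho}+2\Lambda
\le\sum_{\sigma\in I}u(C_\sigma)_\rho+2(d+1)\Lambda+2\Lambda
=\sum_{\sigma\in I}u(C_\sigma)_\rho+K.
\]
This proves~\eqref{eq:hall} and the claim.

Within each block, spread the amounts received over the reserves of $\rho$ in the shells of $C_\sigma$ and over the shells added for $\rho$. These shells are on the machine of $\rho$, so they admit the jobs sent to them. Dividing the amounts of job $j$ by $a_{j\rho}$ gives fractions with sum $\sum_\sigma z_{j\sigma\rho}$. Over all resources, the fractions of $j$ sum to $1$.\qed
\end{proof}

\begin{lemma}\label{lem:extra}
The batches of Steps~1 and~2 are feasible. Together with the shells added at the hubs, they have total weight at most $14\delta$.
\end{lemma}

\begin{proof}
The numbers $\omega(q_h)$, $1\le h\le N$, are non-increasing and have sum $2$. For every positive integer $A$, it follows that
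\begin{equation}\label{eq:sparse}
\sum_{1\le h\le N,\ A\mid h}\omega(q_h)\le2/A.
\end{equation}

\emph{Step 1.} A medium job $j$ has $g(j)-R\ge h(j)\ge1$. Its index $h=R\lfloor g(j)/R\rfloor$ thus satisfies $h(j)<h\le g(j)$ and $h\ge\lceil g(j)/2\rceil$. In particular, $q_h\in W_j$, and the batches are feasible. Next Fit packs jobs of total volume $V$ into at most $2V+1$ batches. By~\eqref{eq:sparse}, the weight for $R=R_i$ is at most $2Y_i+2k/R_i$, where
\[
Y_i=\sum_{j:\ R_i\le g(j)-h(j)<R_{i+1}}\vol_j\cdot\omega\bigl(q_{\lceil g(j)/2\rceil}\bigr).
\]
Every group has volume at most $1$, so $\sum_iY_i\le\sum_g\omega(q_{\lceil g/2\rceil})\le4$. One of the $1/\delta$ values $Y_i$ is therefore at most $4\delta$. As $R_i\ge k/\delta$, the weight in Step~1 is at most $10\delta$.

\emph{Step 2.} The batches are feasible by~\eqref{eq:group} and the volume bound on groups. If $G_g$ contains a short job that is not local, then there is a cut before some index $x$ with $g-R<x\le g$. For fixed $g$, this happens for at most $R$ of the $L$ offsets. The average weight over all offsets is thus at most $2kR/L=2\delta$.

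\emph{Hubs.} By~\eqref{eq:sparse}, the added shells have weight at most $2dK/H=2\delta$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:scheme}]
By Lemmas~\ref{lem:fill}, \ref{lem:long}, and~\ref{lem:extra}, all listed batchings are $\eps$-relaxed, and they are feasible for unit sizes. If $c_m<1/\eps$, an integer load of at most $(1+\eps)c_m$ is at most $c_m$.

Let $\cO$ be feasible, and take $\cO'$ from Lemma~\ref{lem:own}. Replace its batches by shells using Lemma~\ref{lem:fill}(a). There are at most $UN$ of them. If $N<R_{1/\delta}$, the algorithm enumerates this multiset and lists a batching that is no worse than $\cO'$ in either objective.

Now let $N\ge R_{1/\delta}$. In each block, the shells of the batches owned by its groups form a configuration $C$; set $y_C=1$. By the last statement of Lemma~\ref{lem:own}, each local job lies in a batch of its own block, and each long job $j$ lies in a batch of a block in $\hat I_j$. Let $x$ and $z$ record these assignments, and let $u^C_{f\rho}$ be the total demand for $\rho$ of the long jobs in $f$. This is a solution of LP($\beta$) for $\beta=b(\cO')\le n$, and its value is $p(\cO')$.

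Let $\cB$ be the batching listed for this $\beta$. A collection of weight at most $14\delta$ has at most $14\delta N$ members and total time at most $14\delta Q$. Moreover, $(d+1)\Lambda\le dK=\delta H\le\delta N$, because $H\le R_{1/\delta}$. Lemmas~\ref{lem:select}, \ref{lem:extra}, \ref{lem:own}, and~\ref{lem:scale} give
\begin{align*}
b(\cB)&\le b(\cO')+(d+1)\Lambda+14\delta N\le(1+46\delta)\,b(\cO),\\
p(\cB)&\le p(\cO')+14\delta Q\le(1+43\delta)\,p(\cO).
\end{align*}
Both factors are at most $1+\eps$.

There are at most $kn(1+1/\delta)^{1/\delta^2}$ shells. Every enumerated multiset has at most $UR_{1/\delta}=(k/\eps)^{O(1/\eps)}$ members. All steps are polynomial in the input length and the number of these multisets, which gives the running time.\qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor:bounds}]
Theorem~\ref{thm:scheme}, applied to a minimizer of $\varphi$, gives $LB\le\varphi^*$. If the listed batchings are feasible, then $\varphi^*\le(1+\eps)LB$. In general, a listed batch has load at most $3c_m/2$, and each of its jobs has size at most $c_m$. First Fit splits it into at most two feasible batches: among three batches, any two would have total load above $c_m$, so all three would exceed $3c_m/2$. Hence $\varphi^*\le2(1+\eps)LB$.\qed
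\end{proof}

\subsection{Proof of the hardness result}

We reduce from satisfiability of formulas with the following properties: the incidence graph is planar, every clause has two or three literals, and every variable occurs in exactly three clauses, twice with one sign and once with the other. This problem is NP-complete~\cite{dahlhaus}. Information will travel along two families of nested windows, one per machine. Elffers and de Weerdt~\cite{ew} use two families of pending jobs in a related way for a different scheduling problem.

\subsubsection{An edge covering problem.}
We first restate satisfiability in the style of constraint logic~\cite{hd}. In the incidence graph, the \emph{special} edge of a variable is the one whose sign occurs once. Each clause of size three marks an arbitrary one of its edges as special. Vertices may \emph{cover} incident edges under these rules:
\begin{itemize}
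\item a variable covers either only its special edge, or any of its other edges;
\item a clause of size three covers at most two edges;
\item a vertex of degree two covers at most one edge.
\end{itemize}
The formula is satisfiable if and only if all edges can be covered. Indeed, a variable covers the occurrences of its true literal, and each clause needs at least one edge covered by a variable.

Subdividing edges preserves this equivalence. A path with $r$ inner vertices has $r+1$ edges, so it can be covered exactly when one of its ends covers an edge of it.

\subsubsection{A layout on a line.}
A \emph{layout} places the vertices on a line and draws each edge as an upper or a lower arc, without crossings.

\begin{lemma}\label{lem:layout}
One can compute in polynomial time a layout of a subdivision of the incidence graph with the following properties. Each vertex of degree two has one upper and one lower arc. Each vertex of degree three has an upper arc to the left, an upper arc to the right, and a lower arc to the right, and the lower arc belongs to its special edge.
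\end{lemma}

\begin{proof}
For every planar graph, one can compute in polynomial time a subdivision that is a subgraph of a planar graph with a given Hamiltonian cycle~\cite{kw}. Placing the vertices in the order of this cycle gives a layout.

A vertex can be \emph{split} into consecutive points, one per arc, without creating crossings. List the upper arcs before the lower arcs. On each side, list the arcs to the left by increasing length and then the arcs to the right by decreasing length. If a vertex of degree two has both arcs on one side, split it and join the two points on the other side.

Split each vertex of degree three as well. Let $w_1,\dots,w_r$ be the resulting points that have lower arcs. Insert points $w'_r,\dots,w'_1$ directly before them, with nested upper arcs $w'_iw_i$. The three edges now end in three consecutive \emph{terminals} $t_1,t_2,t_3$, each with an upper arc and no lower arc.

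The terminals can be rotated. Insert points $z,z'$ directly before $t_1$, with a lower arc $zt_3$ and an upper arc $zz'$. The new terminals are $z',t_1,t_2$. After at most two rotations, the special edge ends in the middle terminal. Rename the terminals $t_1,t_2,t_3$, and insert points $a,v,a'$ directly before $t_1$. Add the upper arcs $av$, $va'$ and the nested lower arcs $a't_1$, $vt_2$, $at_3$. The point $v$ takes the role of the original vertex.

When an arc is added, it encloses no end of an arc from an earlier operation on the same side. So no crossing arises. Every new point other than $v$ has one arc on each side.\qed
\end{proof}

\subsubsection{The instance.}
Machine $1$ corresponds to the upper arcs and machine $2$ to the lower arcs. Both have capacity $7$. Let $\deg_m(v)\le2$ be the number of arcs of $v$ on side $m$.

Divide the times $1,\dots,\tau$ into consecutive runs $T_v$, one per vertex, in the order of the layout. Each time $t$ gets a number $\lambda_t$, and each vertex gets two targets:
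\begin{itemize}
\item A clause of size three has four times, with numbers $1,2,1,1$ and targets $\theta_1(v)=3$, $\theta_2(v)=2$.
\item Every other vertex has three times, with numbers $1,2,1$ and targets $\theta_1(v)=\theta_2(v)=2$.
\end{itemize}
In both cases, $\theta_1(v)+\theta_2(v)=\sum_{t\in T_v}\lambda_t$.

Each arc has a \emph{port} in the run of each of its ends $v$. The port is the first time of $T_v$ if the arc leaves $v$ to the left, and the last time if it leaves to the right. As the only exception, the port of the lower arc of a clause of size three consists of the last two times of $T_v$.

There are three kinds of jobs, all of size $1$:
\begin{itemize}
\item \textbf{Point jobs}: For each time $t$, there are $7-3\lambda_t\ge1$ jobs with window $[t,t]$ that may use both machines.
\item \textbf{Vertex jobs}: For each vertex $v$ and machine $m$, there are $3\theta_m(v)-\deg_m(v)$ jobs with window $[\min T_v,\max T_v]$ that are tied to $m$.
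\item \textbf{Arc jobs}: For each arc $vw$ on side $m$, with $v$ left of $w$, there are two jobs tied to $m$. The \emph{wide} job has window $[\min T_v,\max T_w]$. The window of the \emph{narrow} job extends from the first time of the port at $v$ to the port at $w$.
\end{itemize}
The number of jobs and all numerical values are polynomially bounded.

\begin{proof}[of Theorem~\ref{thm:hard}]
The point jobs force a batch of each time $1,\dots,\tau$. Each of the conditions $b\le\tau$ and $p\le\tau(\tau+1)/2$ therefore says that there is exactly one batch of each of these times and no other batch. We show that such a feasible batching exists if and only if all arcs can be covered.

A \emph{state} of $v$ assigns the times of $T_v$ to the two machines so that the numbers $\lambda_t$ on machine $m$ sum to $\theta_m(v)$. It \emph{activates} an arc on side $m$ if some time in the port of that arc is assigned to $m$. We describe a state by the positions in $T_v$ that it assigns to machine~$1$.

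For a run of three times, the states are $\{1,3\}$ and $\{2\}$. The first activates exactly the upper arcs of $v$, and the second exactly the lower arc. For a clause of size three, the states are as follows.
\begin{center}
\begin{tabular}{l@{\qquad}l}
state & activated arcs\\\hline
$\{1,2\}$ & upper left, lower\\
$\{2,4\}$ & upper right, lower\\
$\{1,3,4\}$ & upper left, upper right\\
$\{2,3\}$ & lower
\end{tabular}
\end{center}
By Lemma~\ref{lem:layout}, a vertex may thus cover a set of arcs if and only if one of its states activates all of them.

Suppose that a feasible batching with one batch per time exists. After the point jobs, the batch of time $t$ has $3\lambda_t$ free places. Let $\ell_m$ be the sum of $\lambda_t$ over the times of $T_v$ whose batch is on machine $m$. The vertex jobs force $3\ell_m\ge3\theta_m(v)-2$, and hence $\ell_m\ge\theta_m(v)$. Since $\ell_1+\ell_2=\theta_1(v)+\theta_2(v)$, equality holds for both machines. So the batching defines a state of each vertex $v$, and exactly $\deg_m(v)$ places on machine $m$ in $T_v$ remain for arc jobs.

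Consider an arc $vw$ on side $m$, and let $Z$ be the set of vertices strictly between $v$ and $w$. Arcs do not cross, and no vertex has two arcs on the same side in the same direction. Every arc on side $m$ with one end in $Z$ therefore has both ends in $Z$. These arcs have $\sum_{z\in Z}\deg_m(z)$ jobs, all with windows inside the runs of $Z$. They fill all remaining places on machine $m$ in those runs. The narrow job of $vw$ must then be processed in one of its two ports, so $v$ or $w$ activates the arc. Hence all arcs can be covered.

Conversely, suppose that all arcs are covered. For each vertex, choose a state that activates the arcs it covers. Open one batch per time on the machine given by the state, and insert the point jobs. For each arc on side $m$, choose an end that covers it. Put the narrow job into a batch on $m$ in the port at that end. Put the wide job into any batch on $m$ in the run of the other end; such a batch exists because the targets are positive. The run $T_v$ receives exactly $\deg_m(v)\le2$ arc jobs on machine $m$. Each batch had at least three free places, so none overflows. Exactly $3\theta_m(v)-\deg_m(v)$ places remain on $m$ in $T_v$, and the vertex jobs fill them. This batching is feasible and has one batch per time.\qed
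\end{proof}

\end{document}
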